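# Convergence of the pure Fischer–Burmeister Newton method is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Luca, Facchinei and Kanzow remarked that a globalization of their semismooth Newton method should ideally leave the undamped iteration alone whenever that iteration converges. We show that no algorithm can do this. There is a fixed linear complementarity problem, with a symmetric positive definite matrix and real algebraic data, for which it is undecidable whether the undamped method, run in exact arithmetic, converges from a given rational starting point. The runs constructed in the proof persist on open sets of starting points. For symmetric positive definite problems with rational data and variable dimension, we show that deciding convergence is PSPACE-hard.

*Keywords:* Linear complementarity problem; Fischer–Burmeister function; Newton's method; Globalization; Undecidability

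## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad y:=Mx+q\ge0,\qquad x^Ty=0 .$$
Here $M$ is always symmetric positive definite. The problem is then a strictly convex quadratic program with a unique solution $x^*$. With Fischer's function [9], it becomes the equation
$$\Phi(x)=0,\qquad \Phi_i(x):=\sqrt{x_i^2+y_i^2}-x_i-y_i .$$

De Luca, Facchinei and Kanzow [7] solve this equation by a semismooth Newton method with a linesearch. In their Section 7 they compare it with the *pure* method, which always takes the full step. They describe the ideal stabilization as one that forces convergence but does not interfere when the pure method succeeds, and they report that their nonmonotone linesearch behaves in this way on their test problems. We ask whether an ideal stabilization exists.

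If $\Phi$ is replaced by $\min\{x,y\}$, the answer is yes. That Newton method can cycle, as Ben Gharbia and Gilbert [2] showed for P-matrices; see [6] for a symmetric positive definite example. However, each of its iterates is determined by an index set, so failure can be detected within $2^n+1$ steps.

For $\Phi$ the answer is no. We prove that the pure method can simulate any counter machine on a single problem of fixed dimension, converging exactly when the machine halts. Thus it can not only fail on strictly convex quadratic programs, but fail in a way that no algorithm can always detect.

Several related results are known. The set of good starting points for Newton's method on a cubic can be undecidable in the real-number model [4]. That result comes from the shape of the set and does not concern Turing machines with rational input. Boche, Pohl and Poor [5] show that block Gauss–Seidel methods need not converge effectively for certain computable objectives. Moore [12] and Blondel et al. [3] prove undecidability for piecewise affine maps designed to compute. Fearnley and Savani [8] prove PSPACE-completeness results for the path of the simplex method, which has finitely many states. In our setting the iteration is prescribed, and only a strictly convex quadratic may be chosen. From the theory of timed automata we borrow the idea that timers with additive comparisons can simulate counters [1].

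Section 2 contains preliminaries and Section 3 states the results. Sections 4 and 5 develop the construction, Section 6 gives the proofs, and Section 7 discusses limitations. Throughout, "algebraic" means real algebraic. Such numbers can be manipulated exactly, and first-order statements about them over $\mathbb R$ are decidable [14].

## 2. Background material

### 2.1. The pure Newton method

The method is
$$x^{k+1}=x^k-(H^k)^{-1}\Phi(x^k),\qquad H^k\in\partial_B\Phi(x^k), \tag{1}$$
where $\partial_B\Phi(x)$ is the set of limits of Jacobians at differentiability points tending to $x$.

For positive definite $M$, every $H^k$ is nonsingular, the level sets of $\|\Phi\|$ are bounded, and (1) converges Q-quadratically from a neighbourhood of $x^*$. See [13] and [7, Theorems 8, 10 and Corollary 23]. Hence there is $\bar\varepsilon>0$ such that (1) converges to $x^*$ as soon as $\|\Phi(x^k)\|<\bar\varepsilon$ for some $k$. Since the $H^k$ are bounded, a convergent sequence (1) can only have the limit $x^*$.

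### 2.2. Weights

Every $H\in\partial_B\Phi(x)$ has the form $-\operatorname{diag}(\alpha)-\operatorname{diag}(\beta)M$. Here $(1-\alpha_i,1-\beta_i)$ is a unit vector, and it is a positive multiple of $(x_i,y_i)$ if this pair is nonzero. We call $t_i:=\beta_i/\alpha_i\in[0,\infty]$ the $i$th *weight*.

The standard identity $\Phi_i(x)=-\alpha_ix_i-\beta_iy_i$ shows that the next iterate satisfies $\alpha_ix_i^++\beta_iy_i^+=0$. Equivalently,
$$x^+=\arg\min_x\ \tfrac12x^TMx+q^Tx+\tfrac12\sum_i x_i^2/t_i , \tag{2}$$
where $t_i=0$ imposes $x_i=0$. Define increasing maps on $[0,\infty]$ by
$$g_+(t)=g(t):=\tfrac12\bigl(1+t+\sqrt{1+t^2}\bigr)^2,\qquad g_-(t):=1/g(1/t).$$

**Lemma 1.** *Let $t\in[0,\infty]^n$ and let $x^+$ be given by (2). If $\pm(x_i^+-y_i^+)>0$, then the $i$th weight at $x^+$ is $g_\pm(t_i)$.*

**Proof.** For finite $t_i$, the pair $(x_i^+,y_i^+)$ is a positive multiple of $\pm(t_i,-1)$. With $r=\sqrt{1+t_i^2}$, the new weight is $(r\pm1)/(r\mp t_i)=g_\pm(t_i)$. For $t_i=\infty$ the pair is a positive multiple of $\pm(1,0)$, which gives $\infty$ or $1/2$. □

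We have $g(t)\ge\max\{2,2t^2\}$, $g(1/2)<4$ and $12<g(2)<g(4)<50$. The logarithmic derivative
$$E(t):=\frac{d\log g(t)}{d\log t}=1+\frac{t-1}{\sqrt{1+t^2}}$$
increases from $0$ to $2$, and
$$E(t)\le2t,\qquad E(1/2)<0.6,\qquad E(4)>3/2. \tag{3}$$
The logarithmic derivative of $g_-$ at $t$ is $E(1/t)$.

### 2.3. Counters and timers

A two-counter machine has a finite control and two nonnegative integer counters, which it can increment, decrement and test for zero. For every recursively enumerable set $S\subseteq\mathbb N$, some such machine halts from the counter values $(2^c,0)$ if and only if $c\in S$ [11, Chapter 14].

A *timer machine* has a finite control and six timers, each with a positive integer *age*. In each round the control reads the truth values of
$$A_a\le A_b+A_e+1 \tag{4}$$
for the 120 ordered triples $(a,b,e)$ of distinct timers, where $A$ denotes age. From these values and its state it determines a new state, a set of timers to restart, and whether to halt. Restarted timers have age 1 in the next round. The other ages increase by one.

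**Lemma 2.** *Every two-counter machine is simulated by a timer machine. The initial counter values $(V,0)$ correspond to the ages $(V+3,1,3,1,1,1)$.*

**Proof.** Store a counter value $V$ in a pair $(a,b)$ with $A_a-A_b=V+2$. One pair $(e,e')$ is spare. To operate on the counter, restart $e$. Then (4) first holds when $A_e=V+1$, so it holds at once exactly when $V=0$. Restart $e'$ in that round, one round later, or two rounds later. The pair $(e,e')$ then stores $V-1$, $V$ or $V+1$, respectively, and $(a,b)$ becomes spare. The control remembers the roles of the pairs. □

## 3. Main results

**Theorem 3.** *Let $S\subseteq\mathbb N$ be recursively enumerable. There are a symmetric positive definite matrix $M$ and a vector $q$, both with algebraic entries, and a computable sequence of open balls $B_c$ with rational centres and radii, such that the following holds for every $x^0\in B_c$ and every choice of the $H^k$ in (1).*

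(a) *If $c\in S$, then $x^k$ converges Q-quadratically to $x^*$.*

(b) *If $c\notin S$, then $\Phi$ is differentiable at every $x^k$, and $\|\Phi(x^k)\|\ge\bar\varepsilon$ for all $k$.*

To state the consequences, fix a computable rule for selecting $H^k$, such as the one used in [7, Section 7]. The iterates from a rational starting point are then computable.

**Definition 4.** An *ideal stabilization* for LCP$(M,q)$ is an algorithm that, for every rational $x^0$, computes to any requested accuracy the terms of a sequence $\{z^k\}$ such that

- $x^*$ is an accumulation point of $\{z^k\}$;
- if the sequence (1) converges, then $z^k=x^k$ for all $k$.

The algorithm may use any merit function, any amount of memory and any finite amount of look-ahead.

**Corollary 5.** *There is a symmetric positive definite LCP with algebraic data for which:*

(a) *convergence of (1) from a given rational $x^0$ is undecidable;*

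(b) *no computable function of the rational point $x^0$ bounds the number of iterations that convergent runs need to reach $\|\Phi\|<\bar\varepsilon$;*

(c) *no ideal stabilization exists.*

**Proof.** Apply Theorem 3 to an undecidable $S$, and start at the centre of $B_c$. A decision procedure as in (a), or a bound as in (b), would decide $S$. Given an ideal stabilization, $c\notin S$ holds if and only if $z^k\ne x^k$ for some $k$. Such a difference can be found by a search. So the complement of $S$ would be recursively enumerable, and $S$ would be decidable. □

For rational data we prove a complexity bound.

**Theorem 6.** *Given rational $M,q,x^0$ with $M$ symmetric positive definite, it is PSPACE-hard to decide whether (1) converges.*

Both theorems are proved in Section 6. The construction uses an oscillator that can be stopped by a very small signal. The oscillator makes the other variables see a quadratic that changes periodically in time, and this quadratic executes one round of a timer machine per period.

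## 4. Networks of switches

A *network* consists of a strictly convex quadratic polynomial $Q(w)$ and finitely many *switches*. Switch $i$ has an affine *form* $L_i(w)$, a weight $t_i\in[0,\infty]$, and a *conductance* of one of the two types
$$\kappa_i(t)=W_i\frac{t}{t+m_i},\qquad \kappa_i(t)=W_i\frac{m_i}{t+m_i}\qquad (W_i,m_i>0).$$
Step $k$ computes
$$w^k=\arg\min_w\ Q(w)+\tfrac12\sum_i\kappa_i(t_i^k)L_i(w)^2 \tag{5}$$
and sets $t_i^{k+1}=g_\pm(t_i^k)$ if $\pm L_i(w^k)>0$. We then call the step *positive* or *negative* for switch $i$. If $L_i(w^k)=0$, any new weight is allowed.

**Lemma 7.** *For every network with algebraic data there is a symmetric positive definite LCP with algebraic data and the following properties. Up to taking reciprocals in a fixed set of coordinates, the weights of (1) evolve by network steps, and $w^k$ is a fixed affine function of $x^{k+1}$. If every form eventually has a constant nonzero sign, then $x^k$ converges.*

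**Proof.** Replacing $(L_i,t_i,m_i)$ by $(-L_i,1/t_i,1/m_i)$ exchanges the two types and respects the update rule. So assume that all switches are of the second type. Put $\mu_i=1/m_i$. After multiplying $L_i$ by $\sqrt{W_im_i}$, we may assume $\kappa_i(t)=\mu_i/(1+\mu_it)$.

The quadratic
$$G(w,x)=Q(w)+\tfrac12\sum_i\mu_i\bigl(x_i-L_i(w)\bigr)^2$$
is strictly convex. Hence $\min_wG(w,x)=\frac12x^TMx+q^Tx+\text{const}$ with $M$ positive definite. The minimizer $w(x)$ is affine, and $y_i=\mu_i(x_i-L_i(w(x)))$.

Problem (2) amounts to minimizing $G+\frac12\sum x_i^2/t_i$ in $(w,x)$. Minimizing first in $x$ gives
$$x_i=\frac{\mu_it_i}{1+\mu_it_i}L_i(w)$$
and leaves (5). At the joint minimizer $y_i=-\kappa_i(t_i)L_i(w)$, so $x_i-y_i$ has the sign of $L_i(w)$. Now apply Lemma 1.

If the signs are eventually constant and nonzero, each weight tends to $0$ or $\infty$. The formulas above depend continuously on $t\in[0,\infty]^n$, so $x^k$ converges. □

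We need the response of a weight to three sign patterns. Put $h(t)=t/(1+t)$. Let $\theta\in(2,4)$ solve $\theta=g(1/\theta)$, and put $\lambda=E(1/\theta)\in(0,0.6)$. Both numbers are algebraic.

**Lemma 8.**

(a) *For each $\nu\ge1$ there is an algebraic $m(\nu)>0$ with the following property. The number $t/(t+m(\nu))$ is within $3^{-(3/2)^{\nu-1}/2}$ of $1$ if the last positive step was followed by at most $\nu$ steps, all negative. It is within the same distance of $0$ if the last $\nu+1$ steps were negative.*

(b) *For large $N$, the periodic pattern of one positive and $N-1$ negative steps has a unique $N$-periodic sequence of weights $\tau_k\in(0,\infty)$. Its $N$ values are distinct and algebraic. Every sequence in $(0,\infty)$ following the same pattern satisfies*
$$|\log(t^k/\tau_k)|\le C_N\lambda^k|\log(t^0/\tau_0)| .$$

(c) *Let $t^0\in[12,50]$, and let even steps be positive and odd steps negative. There is an absolute constant $C$ such that*
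$$C^{-1}\lambda^k\le h(t^k)-h(\theta)\le C\lambda^k\qquad\text{for all odd }k.$$

**Proof.** (a) A negative step applies $g$ to $1/t$. In the first case $1/t\le X:=g^{\nu-1}(4)$, and in the second $1/t\ge Y:=g^{\nu-1}(g(2))$, where powers denote iteration. By (3), $\log(Y/X)\ge(3/2)^{\nu-1}\log3$. Take $m(\nu)=(XY)^{-1/2}$.

(b) After $N-1$ negative steps the weight is at most $2^{-2^{N-2}}$. By (3), these steps followed by a positive one form a map with logarithmic derivative at most $2^N2^{-2^{N-2}}$. For large $N$ this is below $\lambda^N$. The contraction principle gives the periodic sequence and the estimate. The unique fixed point is definable over $\mathbb Q$, hence algebraic. The values are distinct because $g_-(t)<t$.

(c) The sequence $\theta_k$ equal to $1/\theta$ for even $k$ and to $\theta$ for odd $k$ follows the same pattern. By monotonicity, $D_k:=\log(t^k/\theta_k)$ is positive. Both sequences stay in a fixed compact subset of $(0,\infty)$, and $D_1$ is bounded above and away from zero.

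For $k\ge1$, both weights are at least $2$ before a negative step and at most $1/2$ before a positive one. Thus $D_{k+1}\le0.6D_k$. By the mean value theorem, $D_{k+1}/D_k=\lambda\exp(O(D_k))$. Since $\sum D_k$ is uniformly bounded, $D_k/\lambda^k$ is bounded above and away from zero. The assertion follows. □

## 5. Building blocks

Let $N=8J+2$ with $J$ odd and large. Then $J$ and $N-J$ are coprime. The *phase* of step $k$ is $k\bmod N$.

### 5.1. The clock

The clock has a variable $p\in\mathbb R^2$ and contributes $\frac12\|p\|^2$ to $Q$. For $j\in\mathbb Z_N$ put
$$d_j=\bigl(\cos(2\pi j/N),\sin(2\pi j/N)\bigr)^T,\qquad \ell_j(p)=d_j^Tp-1 .$$
Let $\chi=\cos(2\pi J/N)$. Put $\rho_i=1+N^{-2}$ for $i\not\equiv0$. The number $\rho_0\in[1-N^{-2},1+N^{-2}]$ will be chosen later, and all estimates are uniform in it. Define $\Gamma_i$ by
$$\rho_i=\frac{2\Gamma_i\chi}{1+2\Gamma_i\chi^2}.$$
As $N\to\infty$ we have $\chi\to1/\sqrt2$ and $\Gamma_i\to1+\sqrt2$. So we may assume $0<\Gamma_i\le3$.

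For each $j\in\mathbb Z_N$ and $D\in\{J,N-J\}$ we add a *delay element*. It has its own variable $v$ and contributes $\frac12N^{-5}[v^2+(\ell_j-v)^2]$ to $Q$. It has two switches, with forms $v$ and $\ell_j-v$ and conductances
$$2\Gamma_{j+D}\frac{t}{t+m(D-1)},\qquad 2\Gamma_{j+D}\frac{m(D-2)}{t+m(D-2)} .$$
Let $K_1,K_2$ be these conductances plus $N^{-5}$. Minimization in $v$ gives $v=K_2\ell_j/(K_1+K_2)$ and leaves the term
$$\frac12\,\frac{K_1K_2}{K_1+K_2}\,\ell_j(p)^2 . \tag{6}$$
In particular, both forms are positive multiples of $\ell_j(p)$, with factors bounded away from zero for fixed $N$.

We say that step $k$ *fires* if $\ell_k(p^k)>0$.

**Lemma 9.** *Let $N$ be large. Suppose that before step $k$ each $\ell_j$ has been positive at least once, only at steps of phase $j$, and negative at all other steps. Let $p$ be within $N^{-2}/4$ of the minimizer for the clock alone.*

(a) *If steps $k-J$ and $k-(N-J)$ both fired, then $|\ell_k(p)-(\rho_k-1)|\le N^{-2}/2$, and $\ell_j(p)\le-N^{-2}/2$ for $j\not\equiv k$.*

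(b) *Otherwise $\ell_j(p)\le-N^{-2}/2$ for all $j$.*

**Proof.** By Lemma 8(a), $K_1K_2/(K_1+K_2)$ equals $\Gamma_{j+D}+O(N^{-5})$ if $\ell_j$ was last positive at step $k-D$, and is $O(N^{-5})$ otherwise. Call the element *on* in the first case. This happens exactly when $j\equiv k-D$ and step $k-D$ fired. There are $2N$ elements, so dropping the error terms moves the minimizer by $O(N^{-4})$.

If two elements are on, we are left with minimizing
$$\tfrac12\|p\|^2+\tfrac12\Gamma_k\bigl(\ell_{k-J}(p)^2+\ell_{k+J}(p)^2\bigr).$$
The minimizer is $\rho_kd_k$. Since $\cos(2\pi/N)\le1-8N^{-2}$, this gives (a). If at most one element is on, the minimizer has norm at most $\Gamma_k/(1+\Gamma_k)\le3/4$, which gives (b). □

When every step fires, each clock switch follows a shift of the pattern in Lemma 8(b). From now on, $\tau_k$ denotes the periodic weights belonging to the signs of $\ell_1$. We also put $\tau_\infty=0$.

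### 5.2. Cells and modulators

A *cell* $a$ has a variable $u_a$, a term $\frac12u_a^2$ in $Q$, and a switch with form $u_a$ and conductance $h_a:=h(t_a)$. It *holds* 1 if $t_a\ge2$, and holds 0 if $t_a\le1/2$. Thus a cell records the sign of its last step.

Fix $N$ and a finite set of cells. Let $\varepsilon>0$ be a small rational number. Constants in $O(\cdot)$ may now depend on $N$ and on the number of cells, but not on $\varepsilon$ or on the weights.

**Lemma 10.** *Let $P_k(p,u)$, $k\in\mathbb Z_N\cup\{\infty\}$, be quadratic polynomials with algebraic coefficients of size $O(\varepsilon)$. For small $\varepsilon$ one can add terms to $Q$, and switches called modulators, all with algebraic data, so that:*

(a) *for arbitrary weights, the terms added to (5) form a polynomial in $(p,u)$ with coefficients $O(\varepsilon)$;*

(b) *at the minimizer, the form of every modulator is within $N^{-2}/4$ of $\ell_1(p)$;*

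(c) *if all modulators have weight $\tau_k$, the added terms equal $P_k(p,u)$ plus a multiple of $\ell_1(p)^2$ depending only on $k$.*

**Proof.** The squares of the functions $1$, $\xi$, $\xi+1$ and $\xi+\xi'$, where $\xi\neq\xi'$ run over the coordinates of $(p,u)$, form a basis of the quadratic polynomials. Call these functions $\Lambda_r$, and write $P_k=\sum_r\pi_{k,r}\Lambda_r^2$.

The functions $1$ and $t/(t+m)$, $m=1,\dots,N$, span the polynomials of degree at most $N$ divided by $\prod_m(t+m)$. The $N+1$ numbers $\tau_k$ are distinct. So there are coefficients $\alpha_{r,m}=O(\varepsilon)$ with
$$\pi_{k,r}=\alpha_{r,0}+\sum_{m=1}^N\alpha_{r,m}\frac{\tau_k}{\tau_k+m}\qquad\text{for all }k.$$
Using $t/(t+m)=1-m/(t+m)$ for the negative coefficients, we get
$$\pi_{k,r}=\alpha'_r+\sum_m\kappa_{r,m}(\tau_k),$$
where each nonzero $\kappa_{r,m}$ is a conductance.

Add $\alpha'_r\Lambda_r^2$ to $Q$. For each nonzero $\kappa_{r,m}$, add two switches with forms $\ell_1\pm\eta\Lambda_r$ and conductance $\eta^{-2}\kappa_{r,m}$. When both have weight $t$, they contribute
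$$\kappa_{r,m}(t)\bigl(\Lambda_r^2+\eta^{-2}\ell_1^2\bigr)$$
to (5). This proves (a) and (c) for any fixed rational $\eta>0$. For small $\varepsilon$, $Q$ remains strictly convex.

Without the added terms, the minimizers $(p,u)$ for all possible weights form a bounded set. Choose $\eta$ so that $\eta|\Lambda_r|\le N^{-2}/4$ within distance 1 of this set. Then (b) follows from (a) for small $\varepsilon$. □

By (a), Lemma 9 applies to the full network when $\varepsilon$ is small.

### 5.3. Gates and comparisons

We now list the terms from which the $P_k$ will be built. In this subsection $u$ minimizes $\frac12\sum_a(1+h_a)u_a^2$ plus the stated terms.

*Drives.* The term $\mp\varepsilon u_a$ gives $u_a=\pm\varepsilon/(1+h_a)$. We say that $a$ is driven positively or negatively.

*Gates.* A gate has positively driven *source* cells $a,a'$, possibly equal, and a *target* cell $b$ that occurs in no other term. Its term is
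$$\pm\varepsilon u_b\bigl(u_a+u_{a'}-\tfrac{49}{40}\varepsilon\bigr).$$
A source may serve several gates. We have $u=O(\varepsilon)$, so the targets are $O(\varepsilon^2)$ and the sources satisfy $u_a=\varepsilon/(1+h_a)+O(\varepsilon^3)$. Therefore
$$(1+h_b)u_b=\mp\varepsilon^2\Bigl(\frac1{1+h_a}+\frac1{1+h_{a'}}-\frac{49}{40}+O(\varepsilon^2)\Bigr).$$
The sum of the first two fractions is at most $48/40$ if both sources hold 1. It is at least $50/40$ if one of them holds 0. So after the step $b$ holds the AND (upper sign) or the NAND (lower sign) of the source bits. Moreover, $|u_b|\ge\varepsilon^2/100$ for small $\varepsilon$. Taking $a=a'$ gives copying and negation.

*Comparisons.* The next lemma compares arbitrarily small quantities with one fixed value of $\varepsilon$. This is what gives the network unbounded memory.

**Lemma 11.** *Let $a,b,e,s$ be distinct cells and let $\omega>0$ be a fixed algebraic number. For small $\varepsilon$ there is a quadratic polynomial in their variables, with algebraic coefficients $O(\varepsilon)$, that has the following property. Suppose that $\delta_j:=h_j-h(\theta)>0$ for $j=a,b,e$, and that the ratio $\omega\delta_a/(\delta_b\delta_e)$ is at least $100$ or at most $1/100$. Then $u_a,u_b,u_e<0$, while $u_s$ is positive in the first case and negative in the second. All four absolute values are at least $\sigma\min\{\delta_a,\delta_b\}$, with $\sigma>0$ independent of the weights.*

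**Proof.** Put $h_j^*=h(\theta)$ for $j=a,b,e$. Put $h_s^*=1$ and $\delta_s=h_s-1\le0$. Let $R$ be the symmetric matrix whose only nonzero entries, up to symmetry, are $R_{be}=R_{es}=-1$ and $R_{as}=1$. Set
$$K=\operatorname{diag}\Bigl(\frac1{1+h_j^*}\Bigr)+\varepsilon R,\qquad (z_a,z_b,z_e,z_s)=(-\omega\varepsilon^2,-\varepsilon,0,0).$$
The required polynomial is
$$\tfrac12u^T\bigl(K^{-1}-\operatorname{diag}(1+h_j^*)\bigr)u-u^TK^{-1}z .$$
The minimizer satisfies $u+K\operatorname{diag}(\delta)u=z$. With $\gamma_j=(1+h_j)/(1+h_j^*)\in[1/2,2]$, this reads
$$
\begin{aligned}
\gamma_au_a&=-\omega\varepsilon^2-\varepsilon\delta_su_s, &\qquad \gamma_bu_b&=-\varepsilon+\varepsilon\delta_eu_e,\\
\gamma_eu_e&=\varepsilon\delta_bu_b+\varepsilon\delta_su_s, & \gamma_su_s&=\varepsilon\delta_eu_e-\varepsilon\delta_au_a .
\end{aligned}
$$
Since $u=O(\varepsilon)$, we have $u_e,u_s=O(\varepsilon^2)$. Hence
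$$\gamma_au_a=-\omega\varepsilon^2(1+O(\varepsilon)),\qquad \gamma_bu_b=-\varepsilon(1+O(\varepsilon)).$$
Put $\Delta=\gamma_e\gamma_s-\varepsilon^2\delta_e\delta_s\in[1/4,5]$. Solving the equations for $u_e$ and $u_s$ gives the exact identities
$$\Delta u_e=\varepsilon\gamma_s\delta_bu_b-\varepsilon^2\delta_s\delta_au_a,\qquad
\Delta u_s=\varepsilon^2\delta_b\delta_eu_b-\varepsilon\gamma_e\delta_au_a .$$
In the first identity both terms are nonpositive, so $u_e$ is at most a negative constant times $\delta_b$. The second identity becomes
$$\Delta u_s=\varepsilon^3\Bigl[\frac{\gamma_e}{\gamma_a}\,\omega\delta_a\,(1+O(\varepsilon))-\frac1{\gamma_b}\,\delta_b\delta_e\,(1+O(\varepsilon))\Bigr].$$
By the assumption on the ratio, one term in the bracket is at least twice the other. This gives the sign of $u_s$ and a lower bound on $|u_s|$ proportional to $\delta_a$. □

## 6. Proofs of the main results

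**Proof of Theorem 3.** Take the timer machine that Lemma 2 provides for $S$, and write $V=2^c$.

*Step 1: the program.* The transition rule of the control is a Boolean function. It is therefore computed by a layered circuit of AND and NAND gates. Choose $N$ larger than 240 plus the depth of this circuit, large enough for Lemmas 8(b) and 9, and such that
$$C^3\lambda^{N/2}\le1/100 ,$$
with $C$ from Lemma 8(c).

One round takes $N$ steps. At its start, certain cells hold the state of the control, and a *flag* cell $f$ holds 1 if the machine has just halted. Six further cells are the timers. We define $P_0,\dots,P_{N-1}$ as follows.

- In phases $0,\dots,239$, gates copy the state and all comparison results obtained so far into fresh cells.
- In each odd phase $i\le239$, Lemma 11 is applied to one of the 120 triples of timers, with a fresh cell $s$ and $\omega=\lambda^{i-5N/2}$.
- In phases $240,\dots,N-1$, the circuit is evaluated one layer at a time, padded with copying layers. The targets in phase $N-1$ are the state cells, the flag and the timers. A timer receives 1 exactly when it is to be restarted.
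- $P_0$ contains the term $-\varepsilon u_f\,d_0^Tp$, and no other term involving $u_f$. No other term of any $P_k$ involves $p$.
- A timer not otherwise used is driven positively in even phases and negatively in odd phases. Every other unused cell is driven positively.

Finally, put $P_\infty=-\varepsilon\sum_au_a$. Fix $\varepsilon$ small enough for Section 5, and add the modulators of Lemma 10.

Apart from restarts, the intended signs of a timer alternate. A restart replaces the last three signs $-,+,-$ of a round by $-,+,+$. This leaves a weight in $[g(2),g(4)]\subset(12,50)$. By Lemma 8(c), a timer $j$ of age $A_j$ then satisfies, in an odd phase $i$,
$$C^{-1}\le\delta_j\,\lambda^{-(A_j-1)N-i}\le C. \tag{7}$$
So $\omega\delta_a/(\delta_b\delta_e)$ is within a factor $C^3$ of $\lambda^{(A_a-A_b-A_e-3/2)N}$. The ratio is at least 100 if (4) holds and at most $1/100$ otherwise. Thus the comparisons return the correct bits and keep the signs of the timers alternating.

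*Step 2: choice of $\rho_0$.* Let the *reference minimizer* at step $k$ be the solution of (5) obtained by giving all clock switches and modulators their periodic weights, while keeping the actual weights of the cells. Lemma 10(c) applies to it.

In phase 0 we have $u_f=\varepsilon d_0^Tp/(1+h_f)$. After $u_f$ is eliminated, $p$ minimizes
$$\tfrac12p^T\Sigma p-r^Tp-\frac{\varepsilon^2}{2(1+h_f)}(d_0^Tp)^2 ,$$
where the positive definite matrix $\Sigma$ and the vector $r$ do not depend on the cells. Hence
$$d_0^Tp=\frac{d_0^T\Sigma^{-1}r}{1-\varepsilon^2\,d_0^T\Sigma^{-1}d_0/(1+h_f)} . \tag{8}$$
This number is positive by Lemma 9(a), and therefore strictly decreasing in $h_f$.

Put $h_f=1/2$. By Lemma 9(a), $\ell_0(p)$ has opposite signs at the two ends of the interval allowed for $\rho_0$. Choose $\rho_0$ so that $\ell_0(p)=0$. This $\rho_0$ is algebraic, being a zero of a nonzero rational function with algebraic coefficients.

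With this choice, $\ell_0(p)$ is positive if the flag holds 0 and negative if it holds 1. In both cases it is bounded away from zero. The network is now fixed, and Lemma 7 gives $M$ and $q$.

*Step 3: the simulation.* For a small rational $\zeta>0$, let $O_c$ be the open box of weights in $(0,\infty)^n$ defined by these conditions:

- the weights of the clock switches and modulators have relative distance less than $\zeta\lambda^{VN}$ from their periodic values at time 0;
- the state cells hold the initial state and the flag holds 0, with strict inequalities;
- a timer of initial age $A$ has its weight in the image of $(12,50)$ under $(A-1)N$ alternating steps, the first of them positive.

We claim that every run starting in $O_c$ has the intended signs, up to and including the first phase 0 at which the flag holds 1. That step does not fire, and all earlier steps do.

Suppose the signs are correct before step $k$. Then the stored bits are correct and (7) holds. In (7) we have $(A_j-1)N+i\le k+(V+2)N$. By Section 5 and Step 2, every form has its intended sign at the reference minimizer, with absolute value at least
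$$\sigma_1\lambda^{k+VN}.$$
Here $\sigma_1>0$ depends only on the network.

By Lemma 8(b), the logarithms of the clock and modulator weights differ from their periodic values by $O(\zeta\lambda^{k+VN})$. Conductances are bounded and Lipschitz in $\log t$, and $Q$ is strictly convex. So the solution of (5) is Lipschitz in the logarithms of the weights. Every form therefore differs from its reference value by at most $C_1\zeta\lambda^{k+VN}$, where $C_1$ depends only on the network. Taking $\zeta<\sigma_1/C_1$ proves the claim by induction.

If $c\notin S$, every step fires and no form ever vanishes. By Lemma 9(a), $\ell_1(p^k)$ is at least $N^{-2}/2$ in phase 1 and at most $-N^{-2}/2$ in the other phases. So $p^k$ does not converge.

*Step 4: halting.* Let $c\in S$. Then there is a first step $k_0\ge N$ that does not fire, and it has phase 0.

We check inductively that no $\ell_j$ vanishes afterwards, so that Lemma 9 continues to apply. The only possible exception is case (a) of that lemma at a step $k>k_0$ of phase 0. By induction, step $k-N$ did not fire. By Lemma 9(b), neither did step $k-N+J$. Thus case (b) applies at step $k$, and this step does not fire either.

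By Lemma 9(b), the set of steps that do not fire is closed under adding $J$ and under adding $N-J$. These numbers are coprime, so the set contains all large integers. From then on all clock forms are negative. By Lemma 10(b), so are all modulator forms, and the modulator weights tend to $\tau_\infty=0$. By Lemma 10(c),
$$u_a^k=\frac{\varepsilon}{1+h(t_a^k)}+o(1),$$
uniformly in the weights of the cells. So all cell forms are eventually positive, whatever happened to the cells in the meantime. Every form now has a constant nonzero sign.

*Step 5: starting points.* The signs at step 0 are the same throughout $O_c$. So this step maps $O_c$ onto an open box $O_c'$, whose finite endpoints are algebraic and computable from $c$.

Let $U_c$ be the set of all $x$ such that no pair $(x_i,y_i)$ vanishes and the weights at $x$, identified as in Lemma 7, lie in $O_c'$. This set is open and semialgebraic. It is nonempty, because it contains the point (2) computed from any weights in $O_c$. By [14], a search through the rational balls finds one, $B_c$, contained in $U_c$.

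A sequence (1) starting in $B_c$ is, from time 1 on, a network run starting in $O_c$. If $c\in S$, it converges by Step 4 and Lemma 7. If $c\notin S$, it meets no point of nondifferentiability, and it does not converge because its affine image $p^k$ does not. The remaining assertions follow from Section 2.1. □

**Proof of Theorem 6.** Fix a deterministic linear bounded automaton whose language is PSPACE-complete [10]. We may assume that it signals acceptance on its leftmost square and otherwise runs forever. On inputs of length $T$, a configuration has $O(T)$ bits, and each bit of the next configuration depends on a bounded number of them. So one move, together with the acceptance flag, is computed by a layered circuit with $O(T)$ gates and depth independent of $T$.

Use the preceding construction with this circuit, without timers or comparisons. Then $N$ is independent of $T$. There are $O(T)$ variables and $O(T^2)$ modulators, and the Hessian of $Q$ is bounded below by a fixed positive multiple of the identity. The constants in Sections 5.2 and 5.3 arise from sums over these terms, so they are polynomial in $T$. We may therefore take $\varepsilon$ to be the reciprocal of a polynomial in $T$.

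Every sign used in Steps 3 and 4 now holds with a margin of at least a constant times $\varepsilon^2$. For $\ell_0$ in phase 0 this follows from (8). The minimizer in (5) is Lipschitz in the network data, uniformly in the weights, with a polynomial constant. Hence these signs survive changes of inverse polynomial size in the network data and in the initial periodic weights.

The data other than those depending on $\rho_0$ lie in a fixed number field, and a sufficiently accurate $\rho_0$ is found by bisection. So we can compute suitable rational data in polynomial time, and we can arrange that every $W_im_i$ is the square of a positive rational. Lemma 7 then gives rational $M$ and $q$ by linear algebra. Applying (2) to rational initial weights gives a rational $x^0$. By Steps 3 and 4, the sequence (1) converges if and only if the automaton accepts. □

## 7. Concluding remarks

The ideal stabilization described in [7] cannot be attained, even on one strictly convex quadratic program. This does not affect the convergence theory of [7]. Nor does it prevent running a damped and an undamped sequence side by side. What cannot be computed is the moment at which the undamped sequence may safely be abandoned.

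Our problems have large dimension, the balls $B_c$ shrink rapidly with $c$, and Theorem 3 concerns exact arithmetic. Its proof also needs the exact cancellations in Lemmas 10 and 11, which is why the data are algebraic. We do not know whether convergence is undecidable for rational $M$ and $q$. In that case we have proved only the PSPACE-hardness of Theorem 6.
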